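# Optimal Column Block Rates for Sparse Precision Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how fast a block of $k$ columns of the CLIME estimator can be computed by multiplying with the data matrix. Column block ADMM has rate $O(1/T)$ after $T$ block multiplications, and recent algorithms for matrix games give $\tilde O(T^{-3/2})$. Neither rate improves with $k$. We give a randomized algorithm whose objective is at most the optimal value and whose constraint violation is $\tilde O(1/(\sqrt k\,T^2))$ in every column. Apart from logarithms, the bound involves only the largest sample variance and the $\ell_1$ norm of the optimal column. If only the covariance matrix can be applied, $\tilde O(k+k^{3/4}\varepsilon^{-1/2})$ matrix-vector products suffice for accuracy $\varepsilon$. A lower bound for all randomized algorithms shows that the exponents of both $k$ and $T$ are optimal.

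## 1 Introduction

Let $\mathbf A\in\mathbb R^{p\times n}$ hold $n$ centered and normalized samples from a distribution with covariance $\Sigma_0$, and let $\mathbf C=\mathbf A\mathbf A^\top$ be the sample covariance. The CLIME estimator [4] of the precision matrix $\Omega_0=\Sigma_0^{-1}$ solves one linear program per column:

$$x_j^*\in\operatorname{argmin}\ \|x\|_1\quad\text{s.t.}\quad\|\mathbf Cx-e_j\|_\infty\le\lambda. \tag{1}$$

We take $0<\lambda<1$, since the solution is zero for $\lambda\ge1$, and assume that the programs are feasible.

Wang, Banerjee, Hsieh, Ravikumar and Dhillon [15] solve $k$ of these programs at a time by an inexact ADMM. Its expensive operation is a *block product*, the multiplication of $\mathbf A$ or $\mathbf A^\top$ by $k$ vectors. They prove $O(1/T)$ rates for the objective and the squared optimality residual, with constants involving $\lambda_{\max}^2(\mathbf C)$. Blocks make their multiplications faster but do not reduce the number of iterations.

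Later general results also apply to (1). Halpern acceleration gives ADMM an $O(1/T)$ rate for the unsquared residual [14]. Restarts give linear rates that depend on error bound constants of the instance [2]. Without such constants, mirror prox [10] gives $\tilde O(1/T)$ in the $\ell_1$ geometry. The best rate we know of follows from Karmarkar, O'Carroll and Sidford [5, 6], who solve zero-sum games with $\tilde O(\varepsilon^{-2/3})$ products. For a column block this is a rate of $\tilde O(T^{-3/2})$, or $\tilde O(k\varepsilon^{-2/3})$ products in total. Their exponent is optimal for general games [7, 16].

In this paper, we determine the optimal rate for a column block up to logarithms. First, we attain $\tilde O(1/(\sqrt k\,T^2))$ with $T$ block products, so wider blocks need fewer passes over the data. Second, we attain the same total number of matrix-vector products when only $\mathbf C$ can be applied. Lastly, we show that no randomized algorithm does better. As in [5, 6, 11], we count products, and subproblems that involve only known quantities are solved exactly. We make no claim about running time.

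Our algorithms build on several earlier ideas. Proximal centers at dyadic time scales, step sizes that limit movement, and the amortized learning of a low rank model come from [5, 6]. Ouyang [11] uses rank-one updates of a semidefinite model for quadratic minimization over the $\ell_1$ ball. Sketches are corrected by exact gradients in [13] and shared among problems in [12]. The snapshot in Section 3.2 follows [1], and the lower bound starts from the Gaussian conditioning used in [3, 16]. The new points are the analysis that yields the factor $\sqrt k$ and a log-determinant lower bound that allows one query to serve many columns.

**Notation:** The norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are elementwise, and $\|\cdot\|_F$ is the Frobenius norm. For $w>0$ and $\mathbf N\succeq0$, let $\|x\|_{1/w}^2=\sum_ix_i^2/w_i$ and $\|x\|_{\mathbf N}^2=x^\top\mathbf Nx$. Products, roots, logarithms and maxima of vectors are elementwise. $\mathrm{KL}$ is the relative entropy. The number $\sigma=\max_iC_{ii}$ is given; it equals 1 for standardized data. For accuracy $\varepsilon\in(0,1)$ and failure probability $\delta\in(0,1/2)$, put $\ell=\log(2p/(\varepsilon\delta))$. The notation $\tilde O$ hides powers of $\ell$, and $c$ denotes positive absolute constants.

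## 2 Column Block Extragradient for CLIME

We call $\hat x$ *$\varepsilon$-accurate* for column $j$ if

$$\|\hat x\|_1\le\|x_j^*\|_1,\qquad\|\mathbf C\hat x-e_j\|_\infty\le\lambda+\varepsilon\sigma\|x_j^*\|_1. \tag{2}$$

This notion is invariant under rescaling, so the algorithms are described for $\sigma=1$. Bisection reduces (2) to $O(\log(4/\varepsilon))$ problems of the form

$$\min_{\|x\|_1\le1}\|\mathbf Cx-b\|_\infty=\min_{\|x\|_1\le1}\max_{\|y\|_1\le1}y^\top(\mathbf Cx-b), \tag{3}$$

each solved to additive error $\varepsilon/2$ (Lemma 1).

Let $\mathbf B=[\mathbf I,-\mathbf I]$. Write $x=\mathbf Bz^x$ and $y=\mathbf Bz^y$, where $z^x,z^y$ are probability vectors in $\mathbb R^{2p}$. For symmetric $\mathbf M$ and $z=(z^x,z^y)$, define

$$J_{\mathbf M}z=(\mathbf B^\top\mathbf M\mathbf Bz^y,\,-\mathbf B^\top\mathbf M\mathbf Bz^x),\qquad F(z)=J_{\mathbf C}z+(0,\mathbf B^\top b).$$

The map $J_{\mathbf M}$ is skew-symmetric. Hence $\langle F(z),z-u\rangle=\langle F(u),z-u\rangle$ is affine in $z$. Its maximum over pairs $u$ of probability vectors is the duality gap of (3).

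We work on a product $\mathcal Z$ of $K$ such simplices, with $K=2$ for one column and $K=2k$ for a whole block. A run has $S\ge4$ steps, and $L=\lceil\log_2S\rceil$. It keeps *anchors* $a_0,\dots,a_L\in\mathcal Z$ with weights $\beta_l=2^{-l}$. Section 3.2 adds one more anchor. Summing over all anchors, put

$$\beta=\sum_l\beta_l,\qquad D(z)=\sum_l\beta_l\,\mathrm{KL}(z\|a_l).$$

Each step uses a known model $\tilde F(z)=J_{\mathbf M}z+\text{const}+\rho\log z$ with $\rho\ge0$, where $J_{\mathbf M}$ acts column by column. For $\theta\ge0$, let $z(\theta)\in\mathcal Z$ be the point at which

$$\theta\tilde F(z)+\sum_l\beta_l\log(z/a_l)\quad\text{is constant on each simplex.} \tag{4}$$

This is the unique saddle point of a bilinear function with entropy regularizers. It has positive entries and is continuous in $\theta$. Given $\eta,h>0$, we choose $\theta\in[0,\eta]$ so that

$$\theta>0\ \Rightarrow\ D(z(\theta))\le h,\qquad\theta<\eta\ \Rightarrow\ D(z(\theta))\ge h/2. \tag{5}$$

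If neither endpoint satisfies (5), an intermediate value does by continuity. Finding $\theta$ takes no products.

> **Algorithm 1** Anchored Extragradient for CLIME
>
> **Input:** positive $z_0\in\mathcal Z$, and $S,\eta,h$. Set all anchors and $\bar a$ to $z_0$.
>
> **For** $t=1,\dots,S$:
> 1. **w-update:** Set $\bar a\leftarrow\max(\bar a,a_0)$. Let $w_i$ be the sum of entries $i$ and $p+i$ of $\bar a$ over all $K$ simplices.
> 2. **Model update:** Form $\tilde F_t$ using $w$ (Section 3).
> 3. **z-update:** Choose $\theta_t$ by (5) and set $z_t=z(\theta_t)$.
> 4. **Mat-Mul:** Compute a correction $q_t$ (Section 3).
> 5. **Correction:** Set $z_t^+\propto z_t\exp(-\theta_tq_t/\beta)$ on each simplex.
> 6. **Anchor update:** Set $a_l\leftarrow(1-\beta_l)a_l+\beta_lz_t^+$ for $0\le l\le L$.
>
> **Output:** $\bar z=\sum_t\theta_tz_t/\sum_t\theta_t$.

The two models of Section 3 give the following results. The proofs and parameter values are in Appendix A.

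**Theorem 1** *For any $k$ columns of (1), the method of Section 3.1 returns, with probability at least $1-\delta$, an $\varepsilon$-accurate vector for every column using*

$$O\big(\ell+\ell^{7/2}k^{-1/4}\varepsilon^{-1/2}\big)$$

*block products. In particular, $T\ge c\log(2p/\delta)$ block products give*

$$\|\hat x_j\|_1\le\|x_j^*\|_1,\qquad\|\mathbf C\hat x_j-e_j\|_\infty\le\lambda+O\!\left(\frac{\sigma\|x_j^*\|_1\log^7(pT/\delta)}{\sqrt k\,T^2}\right).$$

**Theorem 2** *The method of Section 3.2 returns, with probability at least $1-\delta$, an $\varepsilon$-accurate vector for every column using*

$$O\big(\ell^3k+\ell^{13/2}k^{3/4}\varepsilon^{-1/2}\big)$$

*products of $\mathbf C$ with single vectors. It needs no access to $\mathbf A$.*

The products in Theorem 2 are sequential, and we do not claim that they can be grouped into blocks of width $k$.

## 3 Leveraging Low Rank, Shared Structure

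### 3.1 Low Rank Structure

Draw $\mathbf G\in\mathbb R^{n\times m}$ with independent $N(0,1/m)$ entries, and compute $\hat{\mathbf A}=\mathbf A\mathbf G$ with $\lceil m/k\rceil$ block products. All columns share this sketch. Each column then runs its own copy of Algorithm 1 with $K=2$. Two block products serve one pending product with $\mathbf C$ for every column.

A run maintains a subspace $\mathcal X$, initially zero, on which $\mathbf C$ is known. Define $\mathbf N\succeq0$ by

$$\|x\|_{\mathbf N}^2=\min_{v\in\mathcal X}\ \|\hat{\mathbf A}^\top(x-v)\|_2^2+h\|v\|_{1/w}^2, \tag{6}$$

and let $\Pi x$ be the minimizer, which is linear in $x$. While some $x$ has $\|x\|_{\mathbf N}^2>2h\|x\|_{1/w}^2$, the model update computes $\mathbf Cx$ and adds $x$ to $\mathcal X$. Then, with $\mathbf E=\mathbf C-\hat{\mathbf A}\hat{\mathbf A}^\top$, it sets

$$\mathbf M=\hat{\mathbf A}\hat{\mathbf A}^\top+\mathbf E\Pi+\Pi^\top\mathbf E-\Pi^\top\mathbf E\Pi,\quad\text{so that}\quad\mathbf C-\mathbf M=(\mathbf I-\Pi)^\top\mathbf E(\mathbf I-\Pi). \tag{7}$$

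The matrix $\mathbf M$ is known because $\Pi$ maps into $\mathcal X$. We use

$$\tilde F_t(z)=F(a_0)+J_{\mathbf M}(z-a_0),\qquad q_t=F(z_t)-\tilde F_t(z_t)=J_{\mathbf C-\mathbf M}(z_t-a_0).$$

### 3.2 Shared Products

Without $\mathbf A$, we let the columns share each product. We run one copy of Algorithm 1 with $K=2k$, where $F$ stacks the operators of the $k$ columns. There is an additional *snapshot* anchor $a_{\rm s}$ of weight $1/k$. After every $k$ steps, it is replaced by the mean of the last $k$ points $z_t^+$, and $F(a_{\rm s})$ is recomputed.

A run starts with $\mathbf M=0$, and we write $\mathbf N=\mathbf C-\mathbf M$. The model update uses the power method to find an $x$ whose quotient $\|x\|_{\mathbf N}^2/\|x\|_{1/w}^2$ is at least half the maximum. If the quotient exceeds $h$, it sets

$$\mathbf M\leftarrow\mathbf M+\frac{\mathbf Nxx^\top\mathbf N}{x^\top\mathbf Nx} \tag{8}$$

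and repeats. This preserves $0\preceq\mathbf N\preceq\mathbf C$. We use

$$\tilde F_t(z)=F(a_{\rm s})+J_{\mathbf M}(z-a_{\rm s})+\rho\log z.$$

After $z_t$ is chosen, we draw independent uniform signs $g_1,\dots,g_k$. With subscripts $i,j$ denoting columns, we set

$$(q_t)_j=g_j\,J_{\mathbf N}\sum_{i=1}^kg_i(z_t-a_{\rm s})_i. \tag{9}$$

This takes two products for the whole block, and $\tilde F_t(z_t)+q_t$ has conditional mean $F(z_t)+\rho\log z_t$.

### 3.3 Statistical Accuracy

Moderate accuracy preserves the elementwise error rate of CLIME. The argument is that of [4], and it is given in Appendix B.

**Corollary 1** *Let $M_0=\max_j\|\Omega_0e_j\|_1$, and suppose that $\lambda\ge M_0\max\{\|\mathbf C-\Sigma_0\|_\infty,\ \sigma/\sqrt n\}$. With probability at least $1-\delta$, $\tilde O(1+(n/k)^{1/4})$ block products give $\|\hat x_j-\Omega_0e_j\|_\infty\le3M_0\lambda$ for all $k$ columns.*

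## 4 Limits of Column Block Computation

The lower bound allows each matrix-vector product to depend on all earlier ones, so it covers both settings above. It is proved in Appendix C.

**Theorem 3** *For all integers $k,T\ge1$ and all $\lambda\in(0,1/2]$, there is a distribution on matrices $\mathbf A$ with $p,n=O(kT)$ such that the first $k$ programs (1) are feasible and the following holds. Every randomized algorithm making at most $kT$ matrix-vector products with $\mathbf A$ or $\mathbf A^\top$ returns, in expectation, at most $k/4$ columns that are $\varepsilon$-accurate, where*

$$\varepsilon=\frac{c\lambda^2}{\sqrt k\,T^2}.$$

*This remains true if (2) is relaxed to allow $\|\hat x\|_1\le(1+\varepsilon)\|x_j^*\|_1$.*

Thus, for fixed $\lambda\le1/2$ and $\varepsilon\le c\lambda^2/\sqrt k$, the worst-case number of matrix-vector products is $\tilde\Theta(k^{3/4}\varepsilon^{-1/2})$, whether they are taken with $\mathbf A,\mathbf A^\top$ or with $\mathbf C$.

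## 5 Conclusions

Up to logarithms, the optimal rate for $k$ columns of CLIME after $T$ block products is $1/(\sqrt k\,T^2)$. The programs are separate, but information about their common matrix can be shared, and this saves a factor $k^{1/4}$ in products per column. We leave open whether a deterministic algorithm can obtain this saving, and whether the model subproblems can be solved cheaply enough to reduce running time.

# Supplement

## A Optimization Convergence Rates

Throughout this appendix $\sigma=1$, so $\|\mathbf C\|_\infty\le1$.

**Lemma 1** *An $\varepsilon$-accurate vector can be obtained from $\lceil\log_2(4/\varepsilon)\rceil$ solutions of (3) with additive error $\varepsilon/2$, using one initial product with $\mathbf C$ and one more per solution.*

*Proof:* Put $s^*=1/\|x_j^*\|_1$ and compute $\chi=\|\mathbf Ce_j\|_\infty=|C_{ij}|$, where $i$ attains the maximum. Row $j$ of the constraint gives $s^*\le\chi/(1-\lambda)$. If $\chi>2(1-\lambda)$, then $\lambda>1/2$ and $(1-\lambda)e_i/C_{ij}$ has norm below $1/2$. This vector is feasible and optimal.

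Otherwise $s^*\le2$. Maintain $s_-\le s_+$ and $x_-$ with

$$s^*\le s_+,\qquad\|x_-\|_1\le1,\qquad\|\mathbf Cx_--s_-e_j\|_\infty\le\lambda s_-+\varepsilon/2,$$

starting from $s_-=0$, $x_-=0$, $s_+=2$. At the midpoint $s$, solve (3) with $b=se_j$. If the solution $x$ has residual at most $\lambda s+\varepsilon/2$, replace $(s_-,x_-)$ by $(s,x)$. Otherwise replace $s_+$ by $s$. The latter is valid because, for $s\le s^*$, the vector $sx_j^*$ lies in the unit ball and has residual at most $\lambda s$.

Once $s_+-s_-\le\varepsilon/2$, return $x_-/s_+$. Its norm is at most $1/s^*$, and its residual is at most $\lambda+\varepsilon/s_+\le\lambda+\varepsilon/s^*$. ∎

### A.1 Bounds for One Run

Let $D_t=D(z_t)$, with the anchors of step $t$, and let $d_t=D_t+\mathrm{KL}(z_t^+\|z_t)$. Write $H(z,a)=\|\sqrt z-\sqrt a\|_2$, and recall that $H(z,a)^2\le\mathrm{KL}(z\|a)$.

**Lemma 2** *Suppose that the steps $t\le\tau$ satisfy*

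$$\theta_t\langle q_t,z_t-z_t^+\rangle\le d_t/2. \tag{10}$$

*Then for every $u\in\mathcal Z$,*

$$\sum_{t\le\tau}\theta_t\langle\tilde F_t(z_t)+q_t,z_t-u\rangle+\frac12\sum_{t\le\tau}d_t\le(L+2)\,\mathrm{KL}(u\|z_0). \tag{11}$$

*Proof:* By (4) and the definition of $z_t^+$,

$$\theta_t\langle\tilde F_t(z_t),z_t-u\rangle=\sum_l\beta_l[\mathrm{KL}(u\|a_l)-\mathrm{KL}(u\|z_t)]-D_t,$$

$$\theta_t\langle q_t,z_t^+-u\rangle=\beta[\mathrm{KL}(u\|z_t)-\mathrm{KL}(u\|z_t^+)-\mathrm{KL}(z_t^+\|z_t)].$$

Add these to (10) and use $\beta\ge1$. The contribution of step $t$ to the left side of (11) is then at most $\sum_l\beta_l[\mathrm{KL}(u\|a_l)-\mathrm{KL}(u\|z_t^+)]$.

By convexity of $\mathrm{KL}(u\|\cdot)$, the term for $a_l$ is at most the decrease of $\mathrm{KL}(u\|a_l)$ in that step. For the snapshot, the same holds after summing over a period of $k$ steps, and an incomplete last period contributes at most $\mathrm{KL}(u\|a_{\rm s})$. Each of the at most $L+2$ anchors therefore contributes at most $\mathrm{KL}(u\|z_0)$. ∎

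The next lemma shows that the weights stay small even though they dominate all past values of $a_0$.

**Lemma 3** *At step $\tau$, $\ \|w\|_1\le6\big(K+L\sum_{t<\tau}d_t\big)$.*

*Proof:* For $0\le l<L$, let $P_l=a_l-(1+1/L)a_{l+1}$, which is initially negative. Since $\beta_{l+1}=\beta_l/2$, the anchor update gives

$$P_l\leftarrow(1-\beta_l/2)P_l+\frac{\beta_l}2\big((1-1/L)z_t^+-a_l\big).$$

For scalars $z,a\ge0$, Cauchy–Schwarz gives $z\le a/(1-1/L)+L(\sqrt z-\sqrt a)^2$, and so $(1-1/L)z-a\le L(\sqrt z-\sqrt a)^2$. Write $a_l^t$ for the anchor at step $t$. At every step up to $\tau$,

$$P_l\le Q_l:=\frac L2\sum_{t<\tau}\beta_l\Big(\sqrt{z_t^+}-\sqrt{a_l^t}\Big)^2,\qquad a_L\le z_0+2^{-L}\sum_{t<\tau}z_t^+.$$

Since $a_0=(1+1/L)^La_L+\sum_{l<L}(1+1/L)^lP_l$, we obtain

$$\bar a\le e\Big(z_0+2^{-L}\sum_{t<\tau}z_t^++\sum_{l<L}Q_l\Big).$$

The triangle inequality gives $\sum_{l<L}\beta_lH(z_t^+,a_l^t)^2\le2D_t+4\mathrm{KL}(z_t^+\|z_t)\le4d_t$. As $S\le2^L$, it follows that $\|w\|_1=\|\bar a\|_1\le e(2K+2L\sum_{t<\tau}d_t)$. ∎

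**Lemma 4** *At a step with $\theta_t>0$, let $\nu$ be a seminorm on $\mathbb R^p$ with*

$$\nu(x)\le\kappa\|x\|_{1/w},\qquad\nu(x)\le\kappa h^{-1/2}\|x\|_1. \tag{12}$$

*For $\xi=(\xi^1,\dots,\xi^K)\in(\mathbb R^{2p})^K$, define the seminorm $[\xi]=\max_{g\in\{0,\pm1\}^K}\nu\big(\sum_ig_i\mathbf B\xi^i\big)$. Then*

$$[z_t-a_0]\le3\kappa\sqrt{D_t},\qquad\sqrt{D_t}\,[z_t-z_t^+]\le7\kappa d_t.$$

*If the snapshot is present, then also $[z_t-a_{\rm s}]\le7\kappa\sqrt{kD_t}$.*

*Proof:* If $0\le a\le\bar a$, then Cauchy–Schwarz in each coordinate and the definition of $w$ give $[\sqrt a\,\zeta]\le\kappa\|\zeta\|_2$ for all $\zeta$. Also $[\xi]\le\kappa h^{-1/2}\|\xi\|_1$. Writing $z-a_0=2\sqrt{a_0}\,\zeta+\zeta^2$ with $\zeta=\sqrt z-\sqrt{a_0}$, we get

$$[z-a_0]\le\kappa\big(2H(z,a_0)+H(z,a_0)^2/\sqrt h\big)\qquad(z\in\mathcal Z). \tag{13}$$

By (5), $H(z_t,a_0)^2\le D_t\le h$, which proves the first claim.

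Put $H_+=H(z_t^+,z_t)$. Applying (13) to $z_t^+$ and using $D_t\le h$ again,

$$\sqrt{D_t}\,[z_t-z_t^+]\le\kappa\Big(3D_t+2\sqrt{D_t}(\sqrt{D_t}+H_+)+(\sqrt{D_t}+H_+)^2\Big)\le7\kappa(D_t+H_+^2)\le7\kappa d_t.$$

Finally, $a_{\rm s}$ is an average of values already taken by $a_0$, so $a_{\rm s}\le\bar a$. Factoring $a_0-a_{\rm s}=(\sqrt{a_0}+\sqrt{a_{\rm s}})(\sqrt{a_0}-\sqrt{a_{\rm s}})$ gives

$$[a_0-a_{\rm s}]\le2\kappa H(a_0,a_{\rm s})\le2\kappa(\sqrt{D_t}+\sqrt{kD_t}).$$

Adding the first claim completes the proof. ∎

**Lemma 5** *Suppose that $w$ never decreases and $\|w\|_1\le\Lambda$. Suppose that $\mathbf N\succeq0$ never increases in the semidefinite order and has diagonal at most $s^2$. Then at most $s^2\Lambda/h$ updates $\mathbf N\to\mathbf N^+$ satisfy $x^\top(\mathbf N-\mathbf N^+)x>h\|x\|_{1/w}^2$ for some $x$.*

*Proof:* With $\mathbf W=\operatorname{diag}(w)$, such an update makes $\mathbf W^{1/2}(\mathbf N-\mathbf N^+)\mathbf W^{1/2}$ positive semidefinite with an eigenvalue above $h$. Hence $\sum_iw_i(N_{ii}-N_{ii}^+)>h$. Replace $w$ by its last value and sum over the updates. ∎

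### A.2 Convergence Rate for Block Products

We use the matrix deviation inequality [9]. For a bounded symmetric set $\mathcal T\subset\mathbb R^n$, the matrix $\mathbf G$ of Section 3.1 and a standard Gaussian vector $g$, with probability at least $1-\delta$,

$$\sup_{v\in\mathcal T}\big|\|\mathbf G^\top v\|_2-\|v\|_2\big|\le\frac c{\sqrt m}\Big(\mathbb E\sup_{v\in\mathcal T}\langle g,v\rangle+\sqrt{\log(2/\delta)}\sup_{v\in\mathcal T}\|v\|_2\Big).$$

*Proof of Theorem 1:* Take $\mathcal T=\{\mathbf A^\top x:\|x\|_1\le1\}$. Its radius is at most 1, and the expectation is at most $\sqrt{2\log2p}$. Thus $m=O(kS\log(2p/\delta))$ ensures, with probability at least $1-\delta$,

$$\big|\|\hat{\mathbf A}^\top x\|_2-\|\mathbf A^\top x\|_2\big|\le\gamma\|x\|_1\quad\text{for all }x,\qquad\gamma=(kS)^{-1/2}. \tag{14}$$

The rest of the proof is deterministic and assumes (14). If (14) fails, the algorithm is stopped at its budget. Start each run at the uniform point, with

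$$\Gamma=2(L+2)\log2p,\qquad\Lambda=12+12L\Gamma,\qquad h=\frac\Lambda S,\qquad\eta=\frac{\sqrt k\,S}{4536\,\Lambda}.$$

We first show that (10) holds at any step where $\|w\|_1\le\Lambda$. We may assume $\theta_t>0$. Put $\nu(x)=\|x\|_1+\sqrt S\|x\|_{\mathbf N}$. By (6) and (14), $N_{ii}\le4$, so $\|x\|_{\mathbf N}\le2\|x\|_1$. We also have $\|x\|_1\le\sqrt\Lambda\|x\|_{1/w}$ and, after the model update, $\|x\|_{\mathbf N}^2\le2h\|x\|_{1/w}^2$. Hence (12) holds with $\kappa=3\sqrt\Lambda$.

By (6), $\|\Pi x\|_1\le\sqrt\Lambda\|\Pi x\|_{1/w}\le\sqrt S\|x\|_{\mathbf N}$. So $v=x-\Pi x$ satisfies $\|v\|_1\le\nu(x)$ and $\|\hat{\mathbf A}^\top v\|_2\le\nu(x)/\sqrt S$. By (7) and (14),

$$|x^\top(\mathbf C-\mathbf M)x|=|v^\top\mathbf Ev|\le2\gamma\|v\|_1\|\hat{\mathbf A}^\top v\|_2+\gamma^2\|v\|_1^2\le\frac{3\nu(x)^2}{\sqrt k\,S}.$$

Polarization gives $|y^\top(\mathbf C-\mathbf M)x|\le6\nu(x)\nu(y)/(\sqrt kS)$. The product $\langle q_t,z_t-z_t^+\rangle$ consists of two such terms, so Lemma 4 yields

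$$\theta_t\langle q_t,z_t-z_t^+\rangle\le\frac{12\eta}{\sqrt kS}[z_t-a_0][z_t-z_t^+]\le\frac{252\,\eta\kappa^2}{\sqrt kS}d_t=\frac{d_t}2.$$

Now suppose that (10) holds for all $t<\tau$. In (11), take $u$ to be a saddle point of (3), for which $\langle F(z_t),z_t-u\rangle\ge0$. This gives $\sum_{t<\tau}d_t\le2\Gamma$. By Lemma 3, $\|w\|_1\le\Lambda$ at step $\tau$. By induction, (10) holds at all steps and $\sum_{t\le S}d_t\le2\Gamma$.

A step with $\theta_t<\eta$ has $d_t\ge h/2$, so there are at most $4\Gamma/h\le S/2$ such steps. Therefore $\sum_t\theta_t\ge\eta S/2$, and (11) bounds the duality gap of $\bar z$ by

$$\frac{2\Gamma}{\eta S}=O\!\left(\frac{L^3\log^22p}{\sqrt k\,S^2}\right).$$

This is at most $\varepsilon/2$ for some $S=O(1+\ell^{5/2}k^{-1/4}\varepsilon^{-1/2})$.

It remains to count products. The form (6) does not increase when $w$ or $\mathcal X$ grows. Adding $x$ to $\mathcal X$ lowers $\|x\|_{\mathbf N}^2$ from above $2h\|x\|_{1/w}^2$ to at most $h\|x\|_{1/w}^2$, as the choice $v=x$ shows. By Lemma 5, this happens at most $4S$ times in a run. Evaluating $F(a_0)$ and $F(z_t)$ takes another $4S$ products with $\mathbf C$. Including the sketch and the bisection of Lemma 1, the total is $O(S\ell)$ block products.

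Solving for $\varepsilon$ gives the second statement. When the resulting $\varepsilon$ is at least 1, the zero vector already satisfies (2). ∎

### A.3 Convergence Rate for Covariance Products

For a positive semidefinite $p\times p$ matrix, $O(\log(p/\delta'))$ power iterations from a random start give a Rayleigh quotient of at least half the top eigenvalue with probability at least $1-\delta'$ [8]. We apply this to $\mathbf W^{1/2}\mathbf N\mathbf W^{1/2}$.

*Proof of Theorem 2:* We first analyze the process in which any failed power iteration is replaced by an exact eigenvector computation. Set

$$\rho=\frac\varepsilon{8\log2p},\qquad\bar\Delta=16k\log2p,\qquad\Gamma=8(L+2)\bar\Delta,$$

$$\Lambda=6(2k+L\Gamma),\qquad h=\frac\Lambda S,\qquad\eta=\frac1{392\,h\sqrt k}.$$

Choose $S=O(\ell^{5/2}k^{3/4}\varepsilon^{-1/2})$ so that $\rho\eta S\ge8(L+2)$. A run is *aborted*, and returns $z_0$, as soon as $\sum_td_t>\Gamma$. By Lemma 3, $\|w\|_1\le\Lambda$ at every executed step.

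After the model update, $\nu=\|\cdot\|_{\mathbf N}$ satisfies (12) with $\kappa=\sqrt{2h}$. If $\theta_t>0$, then (9), Cauchy–Schwarz for $\mathbf N$ and Lemma 4 give, for every choice of signs,

$$\theta_t\langle q_t,z_t-z_t^+\rangle\le2\eta[z_t-a_{\rm s}][z_t-z_t^+]\le98\,\eta\kappa^2\sqrt k\,d_t=d_t/2.$$

So (10) always holds.

Let $z^\rho$ be the regularized saddle point, at which $F(z)+\rho\log z$ is constant on each simplex. Skew-symmetry gives

$$\langle F(z)+\rho\log z,z-z^\rho\rangle=\rho\langle\log z-\log z^\rho,z-z^\rho\rangle\ge\rho\,\mathrm{KL}(z^\rho\|z).$$

Put $\Delta=\mathrm{KL}(z^\rho\|z_0)$ and apply (11) with $u=z^\rho$ up to the last executed step. This is a bounded stopping time, and $\theta_t,z_t$ are chosen before the signs of step $t$. Taking expectations therefore gives

$$\mathbb E\Big[\rho\sum_t\theta_t\mathrm{KL}(z^\rho\|z_t)+\frac12\sum_td_t\Big]\le(L+2)\Delta. \tag{15}$$

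Suppose that $\Delta\le\bar\Delta$. By Markov's inequality, the run aborts with probability at most $1/4$. A run that does not abort has at most $2\Gamma/h\le S/2$ steps with $\theta_t<\eta$. By convexity and (15),

$$\mathbb E\big[\mathrm{KL}(z^\rho\|\bar z)\,\mathbf 1_{\text{no abort}}\big]\le\frac{2(L+2)\Delta}{\rho\eta S}\le\frac\Delta4.$$

The returned point thus has expected divergence at most $\Delta/2$.

Perform $I=\lceil\log_2(32\bar\Delta/\varepsilon^2)\rceil$ runs. Start the first at the uniform point and each later one at the previous output. Let $\Delta_i$ be the divergence after run $i$, so that $\Delta_0\le\bar\Delta/8$. By induction,

$$\mathbb E\big[\Delta_i\,\mathbf 1\{\Delta_0,\dots,\Delta_{i-1}\le\bar\Delta\}\big]\le2^{-i}\bar\Delta/8.$$

Some $\Delta_i$ exceeds $\bar\Delta$ with probability at most $1/8$. The probability that none does and yet $\Delta_I>\varepsilon^2/32$ is also at most $1/8$.

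Each column of $z^\rho$ has duality gap at most $2\rho\log2p=\varepsilon/4$. If $\Delta_I\le\varepsilon^2/32$, Pinsker's inequality puts each simplex component of the output within $\ell_1$ distance $\varepsilon/4$ of that of $z^\rho$. The objective of (3) is 1-Lipschitz in $\ell_1$, so all $k$ problems are then solved to error $\varepsilon/2$.

Update (8) makes $\|x\|_{\mathbf N}$ zero. By Lemma 5, a run has at most $S$ updates, and hence at most $2S$ calls to the power method. With $\delta'=1/(16SI)$, each call takes $O(\ell)$ products, and the actual and analyzed processes differ with probability at most $1/8$. The $I$ runs therefore succeed with probability at least $5/8$.

Including snapshots, a run takes $O(k+S\ell)$ products. Repeat the $I=O(\ell)$ runs independently $O(\ell)$ times, and keep for each column the solution with the smallest residual. This makes the total failure probability over the $O(\ell)$ calls in Lemma 1 at most $\delta$. The number of products is $O(\ell^3(k+S\ell))$. ∎

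## B Statistical Convergence Rate

*Proof of Corollary 1:* The vector $\Omega_0e_j$ has residual $\|(\mathbf C-\Sigma_0)\Omega_0e_j\|_\infty\le\lambda$, so $\|x_j^*\|_1\le M_0$. Theorem 1 with $\varepsilon=1/(2\sqrt n)$ gives $\|\hat x_j\|_1\le M_0$ and $\|\mathbf C\hat x_j-e_j\|_\infty\le2\lambda$. Hence $\|\Sigma_0\hat x_j-e_j\|_\infty\le3\lambda$. Multiplying by $\Omega_0$ completes the proof. ∎

## C Lower Bound

### C.1 Diagonal Blocks of a Gaussian Matrix

Let $d=k(r+1)$, and let $\mathbf G\in\mathbb C^{kr\times d}$ have independent standard complex Gaussian entries, with $\mathbb E|G_{ab}|^2=1$. Let $\mathbf H_1,\dots,\mathbf H_k$ be its diagonal blocks of size $r\times(r+1)$. In this subsection, probabilities and expectations include a uniform index $j\in\{1,\dots,k\}$, independent of everything else.

**Lemma 6** *There is an absolute constant $\theta\in(0,1/10)$ with the following property. Suppose that an algorithm makes at most $\theta kr-k$ products with $\mathbf G$ or $\mathbf G^*$, and returns vectors $v_1,\dots,v_k\in\mathbb C^{r+1}$ with last entry 1. Then $\mathbb P(\|\mathbf H_jv_j\|_2\le1/10)\le1/8$.*

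*Proof:* Fix the algorithm's random seed. Append $k$ queries, one at each $v_j$ placed in its column block. Conditionally on the transcript, $\mathbf G$ has the law of $\mathbf D+\mathbf P\mathbf G'\mathbf Q$. Here $\mathbf D$ is determined by the transcript, $\mathbf G'$ is a fresh copy of $\mathbf G$, and $\mathbf P,\mathbf Q$ project onto the orthogonal complements of the left and right queries. This follows by induction: after a unitary change of basis determined by the past, a new query reveals at most one row or column of the remaining Gaussian block. (See [16, Lemma 5.1] for the real case.)

We may thus write $\mathbf H_j=\mathbf D_j+\mathbf P_j\mathbf G'\mathbf Q_j$, where $\mathbf P_j$ is row block $j$ of $\mathbf P$ and $\mathbf Q_j$ is column block $j$ of $\mathbf Q$. Both are contractions, and $\mathbf Q_jv_j=0$. The nonnegative numbers $r-\|\mathbf P_j\|_F^2$ and $r+1-\|\mathbf Q_j\|_F^2$, summed over $j$, total at most $\theta kr$. Hence

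$$\mathbb E\|\mathbf D_j\|_F^2=r(r+1)-\mathbb E\big[\|\mathbf P_j\|_F^2\|\mathbf Q_j\|_F^2\big]\le\theta r(r+1). \tag{16}$$

For $s>0$, define

$$f(\mathbf H)=\log\det(\mathbf H\mathbf H^*+s\mathbf I),\qquad\Phi(t)=\mathbb Ef(\mathbf D_j+\sqrt t\,\mathbf P_j\mathbf G'\mathbf Q_j).$$

With $\mathbf U=(\mathbf H\mathbf H^*+s\mathbf I)^{-1}$ and $\mathbf V=\mathbf I-\mathbf H^*\mathbf U\mathbf H=s(\mathbf H^*\mathbf H+s\mathbf I)^{-1}$, differentiation gives

$$\partial_\zeta\partial_{\bar\zeta}f(\mathbf H+\zeta\mathbf E)\big|_{\zeta=0}=\operatorname{tr}(\mathbf U\mathbf E\mathbf V\mathbf E^*)\ge0. \tag{17}$$

So $\zeta\mapsto f(\mathbf H+\zeta\mathbf E)$ is subharmonic, and its circular means are convex in $\log|\zeta|$. The law of $\mathbf G'$ is invariant under multiplication by a phase. Therefore $\Phi$ is convex in $\log t$, and

$$\Phi'(1)\ge\frac{\Phi(1)-\Phi(\theta)}{\log(1/\theta)}. \tag{18}$$

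We bound the three terms. By Gram–Schmidt, $\det(\mathbf H_j\mathbf H_j^*)$ is a product of Gamma variables $\gamma_i$ of shapes $i=2,\dots,r+1$. Since $\mathbb E\log\gamma_i\ge-\log\mathbb E\gamma_i^{-1}=\log(i-1)$,

$$\Phi(1)\ge\log r!\ge r\log(r/e).$$

By (16) and concavity of the logarithm,

$$\Phi(\theta)\le r\log\big(2\theta(r+1)+s\big)\le r\log(4\theta r+s).$$

The first and second derivatives of $f$ are bounded. Gaussian integration by parts and (17), evaluated at $\mathbf H_j$, give

$$\Phi'(1)=\mathbb E\big[\operatorname{tr}(\mathbf P_j^*\mathbf U\mathbf P_j)\operatorname{tr}(\mathbf Q_j\mathbf V\mathbf Q_j^*)\big]\le r\,\mathbb E\big[Z\operatorname{tr}(\mathbf Q_j\mathbf V\mathbf Q_j^*)\big],$$

where $Z=r^{-1}\operatorname{tr}\big((\mathbf H_j\mathbf H_j^*)^{-1}\big)$.

Each diagonal entry of $(\mathbf H_j\mathbf H_j^*)^{-1}$ is the inverse squared distance of one row from the span of the others, and has the law of $1/\gamma_2$. Hence $\mathbb EZ=1$. Comparing harmonic and arithmetic means gives $\mathbb EZ^{-1}\le2$.

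Let $n_j$ be a unit null vector of $\mathbf H_j$. As $s\to0$, $\mathbf V\to n_jn_j^*$, and $0\preceq\mathbf V\preceq\mathbf I$. Dominated convergence in (18) yields

$$\mathbb E\big[Z(1-\|\mathbf Q_jn_j\|_2^2)\big]\le\frac{\log(4e)}{\log(1/\theta)}=\frac1{500},$$

where the last equality defines $\theta$. For the event $\mathcal E=\{\|\mathbf Q_jn_j\|_2\le1/2\}$, Cauchy–Schwarz gives

$$\mathbb P(\mathcal E)^2\le\mathbb E[Z\mathbf 1_{\mathcal E}]\,\mathbb EZ^{-1}\le\frac8{1500},\qquad\text{so}\quad\mathbb P(\mathcal E)\le0.08.$$

Finally, write $\mathbf H_j=[\mathbf S\ \ b]$ and let $v_j^\circ=(-\mathbf S^{-1}b,1)$, a multiple of $n_j$. Let $g$ be the component of $b$ along the last left singular vector of $\mathbf S$; it is a standard complex Gaussian. We have

$$\|v_j-v_j^\circ\|_2\le\frac{\|\mathbf H_jv_j\|_2}{\sigma_{\min}(\mathbf S)},\qquad\|v_j^\circ\|_2\ge\frac{|g|}{\sigma_{\min}(\mathbf S)}.$$

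Since $\mathbf Q_jv_j=0$, it follows that $\|\mathbf Q_jn_j\|_2\le\|\mathbf H_jv_j\|_2/|g|$. So $\|\mathbf H_jv_j\|_2\le1/10$ implies $\mathcal E$ or $|g|<1/5$. These events have total probability at most $0.08+0.04<1/8$. ∎

### C.2 Reduction to CLIME

*Proof of Theorem 3:* Take $r=\lceil(T+1)/\theta\rceil$ and identify $\mathbb C^d$ with $\mathbb R^{2d}$. Let $h_{j,1},\dots,h_{j,2r}\in\mathbb R^{2d}$ be the rows of the real form of $\mathbf G/\sqrt d$ that belong to row block $j$. In column block $j$, let $o_{j,1},\dots,o_{j,2r}$ be the real coordinate vectors of the first $r$ complex coordinates, and let $o_{j,0}$ be that of the real part of the last one. Adjoin $2k$ new orthonormal directions $f_j,f_j'$. Put

$$\mu=\lambda/4,\qquad\alpha=\lambda/(1-\lambda-\mu)\in[\lambda,4/3].$$

For each $j$, the matrix $\mathbf A$ has the following group of rows, with both signs included:

- a *target row* $f_j$, which is row $j$ of $\mathbf A$;
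- *variable rows* $-f_j'+o_{j,0}/(8r)\pm o_{j,i}$, for $1\le i\le2r$;
- *constraint rows* $\alpha(f_j+f_j')\pm h_{j,i}$, for $1\le i\le2r$.

Add one row of norm $\sqrt8$ in a further orthogonal direction. Then $p,n=O(kT)$, and a product with $\mathbf A$ or $\mathbf A^\top$ is simulated by one product with $\mathbf G$ or $\mathbf G^*$. To center the data without changing $\mathbf C$, one may multiply $\mathbf A$ on the right by a fixed $n\times(n+1)$ matrix whose rows are orthonormal and sum to zero.

The entries of $\mathbf Cx$ are the inner products of the rows of $\mathbf A$ with $\omega=\mathbf A^\top x$. The vector $\omega=(1-\lambda)f_j-\mu f_j'$ lies in the row space. Its inner products with the three kinds of rows in group $j$ are $1-\lambda$, $\mu$ and $\lambda$, and all others vanish. So column $j$ is always feasible.

**A solution of small norm.** Let $\mathcal G_j$ be the event that all the vectors $h_{j',i}$ have norm at most 2 and that $\|v_j^\circ\|_2^2\le32r$. By a Chernoff bound, the first condition fails with probability at most $de^{-d}\le1/32$. The second also fails with probability at most $1/32$, because $\|v_j^\circ\|_2^{-2}$ has the $\mathrm{Beta}(1,r)$ law. On $\mathcal G_j$ we have $\sigma=8$, and the simulation always reports this value to the algorithm.

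Assume $\mathcal G_j$. The first $2r$ real coordinates of $v_j^\circ$ have $\ell_1$ norm at most $8r$. We can therefore put weight $1-\lambda$ on the target row, and nonnegative weights of total $\mu$ on the variable rows, to obtain

$$\omega=(1-\lambda)f_j-\mu f_j'+\frac\mu{8r}v_j^\circ.$$

The last term has norm at most $\mu$ and is orthogonal to every $h_{j,i}$. The target and constraint rows of group $j$ have values $1-\lambda$ and $\lambda$. Every other row has absolute value at most $3\mu\le\lambda$. Hence $\|x_j^*\|_1\le1-\lambda+\mu\le1$.

**Accurate solutions give approximate null vectors.** Let $x$ be $\varepsilon$-accurate in the relaxed sense, and put $\varepsilon'=8\varepsilon$. For $\omega=\mathbf A^\top x$, define

$$\varphi=\langle f_j,\omega\rangle,\qquad\psi=-\langle f_j',\omega\rangle,\qquad\vartheta=\max_i|\langle h_{j,i},\omega\rangle|.$$

The target and constraint rows give $\varphi\ge1-\lambda-\varepsilon'$ and $\alpha(\varphi-\psi)+\vartheta\le\lambda+\varepsilon'$. Therefore

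$$\psi\ge\mu-(1+1/\alpha)\varepsilon'+\vartheta/\alpha. \tag{19}$$

The vector $f_j-f_j'$ has inner product 1 with the target and variable rows of group $j$, and 0 with all other rows. Let $\pi$ be the $\ell_1$ mass of $x$ on those other rows. Then

$$\varphi+\psi\le\|x\|_1-\pi\le1-\lambda+\mu+\varepsilon'-\pi.$$

Combining the bounds gives $\pi+\vartheta/\alpha\le(3+1/\alpha)\varepsilon'$. In particular, $\pi\le3\varepsilon'/\lambda$ and $\alpha\pi+\vartheta\le5\varepsilon'$.

Let $m$ be the sum of the entries of $x$ on the variable rows of group $j$. By (19), if $\varepsilon'\le\lambda^2/32$, then

$$m\ge\psi-\alpha\pi\ge\mu-4\varepsilon'/\lambda\ge\lambda/8.$$

The contribution of these rows to the $\mathbb R^{2d}$ component of $\omega$ has the form $\frac m{8r}v_j$. Here $v_j$ lies in column block $j$, has last entry 1, and can be read from $x$ without queries. (For outputs with $m=0$, take $v_j=(0,\dots,0,1)$.) The other rows contribute a vector of norm at most $2\pi$. Thus

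$$|\langle h_{j,i},v_j\rangle|\le\frac{8r}m(\vartheta+4\pi)\le\frac{960\,r\varepsilon'}{\lambda^2},$$

$$\|\mathbf H_jv_j\|_2\le\sqrt{2rd}\cdot\frac{960\,r\varepsilon'}{\lambda^2}\le\frac{15360\sqrt k\,r^2\varepsilon}{\lambda^2}.$$

For $\varepsilon\le\lambda^2/(2\cdot10^5\sqrt k\,r^2)$, the condition on $\varepsilon'$ holds and the last bound is below $1/10$. Since $kT\le\theta kr-k$, Lemma 6 applies. The expected fraction of accurate columns is at most $1/8+1/16<1/4$. As $r=O(T)$, this completes the proof. ∎
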